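# Decentralized Matrix Sensing with Noise: Gap-Free Guarantees over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a network hold linear measurements of a positive semidefinite matrix and run decentralized gradient descent on a Burer–Monteiro factor, from a small random initialization. Maros and Scutari proved recovery for noiseless data, an exactly low-rank target, and a fixed, undirected, very well connected network. We give two guarantees for the same algorithm with noisy data. Both allow any geometrically mixing sequence of doubly stochastic gossip matrices. Both assume a restricted isometry property (RIP) for the pooled measurements, a stepsize adapted to the mixing time, and early stopping.

The first concerns a rank-$k$ target whose nonzero eigenvalues dominate the noise. Every agent reaches an error proportional to the noise level, with no condition number in the error. The second needs no eigengap and no bound on the condition number. In exchange, it requires a smaller stepsize and, up to logarithms, an RIP constant $k^{-1/2}\min\{1,\sqrt r/k\}$, where $r\gtrsim k$ is the width of the factor. With sufficiently many Gaussian measurements, it gives each agent an oracle inequality for targets that may have full rank.

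## 1 Introduction

Consider $m$ agents that estimate a $d\times d$ matrix $Z^\star\succeq0$ without a server. Agent $i$ owns a linear map $\mathcal A_i$ on symmetric matrices and a noisy observation $y_i$ of $\mathcal A_i(Z^\star)$. The agents work with the factorized problem

$$
\min_{U\in\mathbb R^{d\times r}}\ \frac1m\sum_{i=1}^m f_i(U),\qquad f_i(U)=\tfrac14\,|y_i-\mathcal A_i(UU^\top)|^2. \tag{1}
$$

Maros and Scutari [1] showed that a decentralized gradient method for (1) inherits the low-rank bias of centralized gradient descent. Their main theorem assumes exact measurements of an exactly low-rank matrix, and its hypotheses tighten as the condition number grows.

This last feature is a real obstacle when the data are noisy and the spectrum of $Z^\star$ decays gradually. The part of $Z^\star$ worth estimating then has eigenvalues all the way down to the noise level. Its condition number is as large as the signal-to-noise ratio, and no gap separates it from the rest. We show that the algorithm succeeds in this regime too.

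### 1.1 Main contributions

- **Noisy data on changing directed networks.** Theorem 1 extends the guarantee of [1] to noise below the smallest signal eigenvalue and to time-varying doubly stochastic mixing. It also weakens the RIP and stepsize conditions.
- **No spectral assumption.** Theorem 2 bounds the error by $O(\log(1/\mu)/(\alpha t))$ until it reaches the noise level or a small power of $\mu$. Here $\alpha$ is the stepsize and $\mu$ the initialization scale. Its RIP, width and stepsize conditions involve no eigengap or condition number.
- **Statistical accuracy at every agent.** For Gaussian data and the sample sizes of Corollary 1, each agent satisfies an oracle inequality. For a low-rank target well above the noise, it attains the Cramér–Rao error to first order.

### 1.2 Related works

Below, $k$ is the rank of the target, its norm is one, and its smallest nonzero eigenvalue is $\kappa^{-2}$. This is the convention for $\kappa$ used in [1].

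**Decentralized matrix sensing.** The closest work is [1], which builds on Stöger and Soltanolkotabi [2]. It requires an RIP constant $\delta\lesssim\kappa^{-4}k^{-1/2}$ and a stepsize $\alpha\lesssim\kappa^{-4}$. Its gossip matrix is fixed and symmetric, with a contraction factor inverse polynomial in $m$, $k$ and $\kappa$. The error scales as $\mu^{21/16}$.

**Centralized noisy sensing.** Ding et al. [3] and Wind [4] analyze small initialization under $\delta\lesssim\kappa^{-4}k^{-1/2}$, with error bounds that amplify the noise by $\kappa^2$. Xu et al. [5] treat noise and approximate low rank for a preconditioned method, again with polynomial dependence on $\kappa$. Stöger and Zhu [6] obtain a sample size linear in the rank, using spectral initialization and knowledge of the rank. Jiang, Chen and Ding [7] study early stopping for fully observed matrices in terms of eigengaps. Oracle inequalities free of $\kappa$ were proved for convex estimators by Candès and Plan [8]. We are not aware of a published counterpart for gradient descent on thin, randomly initialized factors, even for $m=1$.

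**Borrowed tools.** Interpolating gradient descent by a perturbed flow is Wind's idea [4]. The linearization of the first iterations comes from [1, 2]. Riccati equations are used for quadratic networks in [9], and our variational formulas are the classical duality of filtering and control [10]. The dichotomy estimate is standard [11]. Our averaging weights are a matrix version of Kolmogorov's absolute probability sequences, as used for consensus in [12].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j(\cdot)$ for singular values. The letters $c,C$ denote positive universal constants. For a fixed integer $1\le k\le d$, set

$$
\|\Delta\|_\diamond=\|\Delta\|+\|\Delta\|_*/k,\qquad\text{so that}\quad \|\Delta\|_F\le\sqrt k\,\|\Delta\|_\diamond .
$$

### 2.1 Basic assumptions

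Communication round $n$ uses a matrix $W_n$ supported on the directed links available in that round and on the diagonal. Let $J=\mathbf 1\mathbf 1^\top/m$.

**Assumption 1 (network).** Each $W_n$ is doubly stochastic. There are $b\ge1$ and $\rho\in[0,1)$ with $\|W_{n+j-1}\cdots W_n-J\|\le b\rho^j$ for all $n\ge0$ and $j\ge1$. We put $\tau=b\rho/(1-\rho)$.

The fixed matrix of [1] satisfies this with $b=1$. The assumption also holds if the diagonals are positive, the nonzero weights are bounded below, and the links in each window of a fixed length form a strongly connected graph [13].

**Assumption 2 (RIP).** Every symmetric $\Delta$ of rank at most $2k$ satisfies

$$
\Big|\frac1m\sum_i|\mathcal A_i(\Delta)|^2-\|\Delta\|_F^2\Big|\le\delta\|\Delta\|_F^2 .
$$

We compare the iterates with a fixed $Z\succeq0$ of rank at most $k$, scaled so that $\|Z\|\le1$. It may be $Z^\star$ or an approximation of it. Noise and approximation error are measured together by

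$$
\Xi_i=\mathcal A_i^*(y_i-\mathcal A_i(Z)),\qquad \Xi=\frac1m\sum_i\Xi_i,\qquad 
\nu=\max\Big\{\|\Xi\|,\ \frac1m\Big(\sum_i\|\Xi_i\|^2\Big)^{1/2}\Big\}.
$$

### 2.2 The algorithm

We run the method of [1] with the current gossip matrices:

$$
U_i^{t+1/2}=\sum_j(W_{2t})_{ij}U_j^t,\qquad 
U_i^{t+1}=\sum_j(W_{2t+1})_{ij}\big(U_j^{t+1/2}-\alpha\nabla f_j(U_j^{t+1/2})\big). \tag{2}
$$

The entries of $U_1^0,\dots,U_m^0$ are i.i.d. $\mathcal N(0,\mu^2m/r)$, independent of the data and the network. We write $L=\log(1/\mu)$.

## 3 Main Results

**Theorem 1 (signal above the noise).** *Let Assumptions 1 and 2 hold, with $\|Z\|=1$, $\sigma_k(Z)=\kappa^{-2}>0$ and $r\ge k$. Fix $\epsilon\in(0,c]$ and $\zeta\in(0,1/2)$. Suppose that*

$$
\delta\le\frac{\epsilon}{\kappa^2\sqrt k},\qquad \nu\le\frac c{\kappa^2},\qquad 
\alpha(1+mk\tau)\le\frac\epsilon{\kappa^2},\qquad 
\mu\le\Big(\frac{\epsilon\zeta}{md\kappa}\Big)^{C\kappa^2}.
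$$

*Let $\hat Z$ be the best rank-$k$ approximation of $Z+\Xi$. With probability at least $1-\zeta$, for all $i,j$ and all $t$ with $30\kappa^2L\le\alpha t\le60\kappa^2L$,*

$$
\|U_i^tU_j^{t\top}-\hat Z\|_\diamond\le C\epsilon\nu+\mu^{3/2},\qquad 
\|U_i^tU_j^{t\top}-Z\|_\diamond\le7\nu+\mu^{3/2}.
$$

**Theorem 2 (arbitrary spectrum).** *Let Assumptions 1 and 2 hold, and let $Z\succeq0$ be any matrix with rank at most $k$, $\|Z\|\le1$ and $\nu\le1$. Fix $\zeta\in(0,1/2)$ and $r\ge C(k+\log(1/\zeta))$. Put $\eta=cL^{-3}\min\{1,\sqrt r/k\}$, and suppose that*

$$
\delta\le\frac\eta{\sqrt k},\qquad 
\alpha(1+mk\tau)\le\eta\min\{1,\sqrt{r/d}\},\qquad 
\mu\le\Big(\frac{\alpha\zeta}{md}\Big)^C .
$$

*With probability at least $1-\zeta$, for all $i,j$ and all $t\ge1$ with $\alpha t\le\min\{L/(10\nu),\mu^{-1/10}\}$,*

$$
\|U_i^tU_j^{t\top}-Z\|_\diamond\le\frac{CL}{\alpha t}.
$$

To state the statistical consequences, take $N$ independent observations $\langle\Omega_n,Z^\star\rangle+e_n$. Each $\Omega_n$ is a centered symmetric Gaussian matrix with $\mathbb E\langle\Omega_n,\Delta\rangle^2=\|\Delta\|_F^2$ for symmetric $\Delta$, and $e_n\sim\mathcal N(0,\varsigma^2)$ is independent of it. Split the observations among the agents in any fixed way, and scale each agent's data by $\sqrt{m/N}$. Assume $\log m\le d$, and put $\nu_0=\varsigma\sqrt{d/N}>0$.

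**Corollary 1.** *In this model, under Assumption 1, each of the following holds for all agents with probability at least $1-\zeta-Ce^{-d}$.*

*(a) Let $Z^\star\succeq0$ have any rank, with $\nu_0\le\|Z^\star\|\le1$ and $\nu_0\le c$. Define*

$$
\mathcal R=\sum_{j=1}^d\min\{\sigma_j(Z^\star)^2,\nu_0^2\},\qquad k=\lceil\mathcal R/\nu_0^2\rceil .
$$

*Choose $r,\alpha,\mu$ as in Theorem 2, with $\mu\le\nu_0^{20}$. If $N\ge Cdk^2\max\{1,k^2/r\}L^6$, then at $t=\lfloor cL/(\alpha\nu_0)\rfloor$,*

$$
\|U_i^tU_i^{t\top}-Z^\star\|\le C\nu_0,\qquad \|U_i^tU_i^{t\top}-Z^\star\|_F^2\le C\mathcal R .
$$

*(b) Let $Z=Z^\star$ and $r,\alpha,\mu,t$ be as in Theorem 1. Suppose $N\ge Cdk^2\kappa^4/\epsilon^2$, $\nu_0\le\epsilon\kappa^{-2}$ and $\mu\le\epsilon\nu_0$. Let $\mathcal P$ project onto the tangent space at $Z^\star$ of the symmetric rank-$k$ matrices, whose dimension is $q=dk-k(k-1)/2$. Then*

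$$
\|U_i^tU_i^{t\top}-Z^\star-\mathcal P\Xi\|_F\le C\epsilon\,\varsigma\sqrt{q/N}.
$$

*The leading term satisfies $\mathbb E\|\mathcal P\Xi\|_F^2=\varsigma^2q/N$, the Cramér–Rao value for the pooled data.*

We comment on these results.

- **Comparison with [1].** The networks allowed there have $mk\tau\lesssim1$. On them, Theorem 1 replaces $\kappa^{-4}$ by $\kappa^{-2}$ in both the RIP constant and the stepsize. The Gaussian sample size drops from $dk^2\kappa^8$ to $dk^2\kappa^4$. Our threshold on $\mu$ is also exponential in $\kappa^2$, but its base is different and involves $m$.
- **Decaying spectra.** If $\sigma_j(Z^\star)=2^{-j}$, then $k\asymp\log(1/\nu_0)$. Corollary 1(a) then needs only logarithmic width and $d\cdot\mathrm{polylog}$ samples. The retained part of $Z^\star$ has $\kappa^2\asymp1/\nu_0$, which violates the noise condition $\nu_0\lesssim\kappa^{-4}$ of [3].
- **Limitations.** Our sample sizes are at least quadratic in $k$, whereas those of [6, 8] are linear. For $r<d$, the stepsize in Theorem 2 carries a factor $\sqrt{r/d}$. We do not claim that this factor or the network factor $mk\tau$ is optimal.

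### 3.1 Sketch of the proof

We first choose matrix weights, backward in time, so that a weighted average of the agents' factors lies exactly on a trajectory of

$$
\dot X=(Z+\Xi+E_s-XX^\top)X .
$$

The noise is absorbed into the target $Z+\Xi$. The term $E_s$ collects sampling, network and discretization effects, and is a small multiple of the current error bound. The matrix $XX^\top$ solves a Riccati equation, which we bound from both sides with test functions. A short alignment phase then gives Theorem 1.

Without a gap, that alignment argument is unavailable. Moreover, $E$ depends on the initialization, so it could cancel the small overlap of a thin factor with the signal. We show that $E$ is nearly determined by one matrix of size at most $k\times k$. A union bound over these matrices excludes the cancellation and gives Theorem 2.

## A Preliminaries: From the Network to a Riccati Equation

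This section states four lemmas used in both proofs. They are proved in Appendix E. Constants $C$ inside the proofs do not depend on the small constants $c$ in the hypotheses.

Put $A=Z+\Xi$. Then $\|A\|\le2$, $A\succeq-\nu I$, and at most $k$ eigenvalues of $A$ exceed $\nu$. Let $P_\gamma$ be the spectral projector of $A$ for the eigenvalues greater than $\gamma$, and let $A_\gamma=AP_\gamma$.

For $G\succeq0$, put $\operatorname{tail}(G)=\sum_{j>k}\sigma_j(G)$. The singular values of $G-G'$ beyond the first $2k$ sum to at most $\operatorname{tail}(G)+\operatorname{tail}(G')$. Hence

$$
\|G-G'\|_\diamond\le3\|G-G'\|+\operatorname{tail}(G)+\operatorname{tail}(G'). \tag{3}
$$

Next, let $\|XX^\top\|_\diamond\le C$, so that $\|X\|\le C$ and $\|X\|_F\le C\sqrt k$. If $Y,Y'$ are within Frobenius distance $\chi\le1$ of $X$, then $\Delta=YY'^\top-XX^\top$ satisfies

$$
\|\Delta\|_\diamond\le\|\Delta\|_F+\|\Delta\|_*/\sqrt k\le C\chi. \tag{4}
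$$

Stack the $U_i^t$ into $\mathbf U^t\in\mathbb R^{md\times r}$. Let $\bar U^t$ be their mean and $\bar G^t=\bar U^t\bar U^{t\top}$. Define

$$
\mathbf W_n=W_n\otimes I_d,\qquad \mathbf O=m^{-1/2}\mathbf 1\otimes I_d,\qquad \mathbf J=\mathbf O\mathbf O^\top,\qquad \mathcal H=\tfrac1m\textstyle\sum_i\mathcal A_i^*\mathcal A_i .
$$

Let $\mathbf M^t$ be block diagonal with blocks $M_i^t=\mathcal A_i^*\big(y_i-\mathcal A_i(U_i^{t+1/2}U_i^{t+1/2\,\top})\big)$. Then (2) reads

$$
\mathbf U^{t+1}=\mathbf T^t\mathbf U^t,\qquad \mathbf T^t=\mathbf W_{2t+1}(I+\alpha\mathbf M^t)\mathbf W_{2t}.
$$

An *envelope* is a nonincreasing function $w$ such that $e^sw(s)$ is nondecreasing and $1\le w(0)\le30$. Our induction hypothesis is

$$
\|\bar G^t-Z\|_\diamond\le w(\alpha t)\quad\text{for }0\le t<T. \tag{$H_T$}
$$

**Lemma 1 (reduction).** *Let $\eta'\le\eta\le c$ satisfy $\delta\sqrt k\le\eta$, $\alpha(1+mk\tau)\le\eta'$ and $\|\mathbf U^0\|_F\le\eta'$. Assume $(H_T)$ for an envelope with $w(\alpha T)\ge\nu$.*

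*(i) For $t\le T$, $\|(I-\mathbf J)\mathbf U^t\|_F\le C\eta'w(\alpha t)$.*

*(ii) There are $\Pi^0,\dots,\Pi^T\in\mathbb R^{d\times md}$ with $\Pi^T=\mathbf O^\top$, $\Pi^t\mathbf O=I$ and $\|\Pi^t-\mathbf O^\top\|\le C\eta'/\sqrt m$. There are also a piecewise continuous $E$ and a solution of*

$$
\dot X_s=(A+E_s-G_s)X_s,\qquad G_s=X_sX_s^\top, \tag{5}
$$

*with $X_{\alpha t}=\Pi^t\mathbf U^t/\sqrt m$. In particular, $G_{\alpha T}=\bar G^T$. For $t=\lfloor s/\alpha\rfloor<T$,*

$$
\|E_s\|\le C\eta w(s),\qquad 
\|E_s-(\mathcal H-I)(Z-\bar G^t)\|+\|G_s-\bar G^t\|_\diamond\le C\eta'w(s). \tag{6}
$$

*(iii) If $x^{t+1}=\mathbf T^tx^t$ for $t_1\le t<T$, then the vectors $\Pi^tx^t$ are the values at $s=\alpha t$ of a solution of $\dot z=(A+E-G)z$. Moreover,*

$$
|x^t|\le C|x^{t_1}|+C\max_{t_1\le n\le t}|\Pi^nx^n| .
$$

In the next three lemmas, $E$ is any piecewise continuous function on $[0,s]$ with $\|E\|\le1$, $B=A+E$, and $X$ solves (5) with $\|X_0\|\le1$. Call $\gamma$ *admissible* if

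$$
\theta:=\min\Big\{\int_0^s\|E_a\|\,da,\ \frac{\sup_a\|E_a\|}{\operatorname{dist}(\gamma,\operatorname{spec}A)}\Big\}\le\frac16 ,
$$

where the second entry is omitted when $\gamma$ is an eigenvalue. The first entry requires no spectral gap.

**Lemma 2 (dichotomy).** *Let $\gamma$ be admissible, $P=P_\gamma$ and $\dot z=Bz+f$. Put $\|z\|_\gamma=\sup_{a\le s}e^{-\gamma a}|z_a|$ and $I_f=\int_0^se^{-\gamma a}|f_a|\,da$. Then*

$$
\|Pz\|_\gamma\le e^{-\gamma s}|Pz_s|+\theta\|z\|_\gamma+I_f,\qquad 
\|P^\perp z\|_\gamma\le|P^\perp z_0|+\theta\|z\|_\gamma+I_f, \tag{7}
$$

$$
\|z\|_\gamma\le3\big(e^{-\gamma s}|Pz_s|+|P^\perp z_0|+I_f\big). \tag{8}
$$

*Each choice of $(P^\perp z_0,Pz_s)$ determines exactly one solution. The same holds with $E_a$ replaced by $E_{s-a}^\top$, that is, for the adjoint equation in reversed time.*

**Lemma 3 (variational formulas).** *We have $\|G_s\|\le3$. If $p$ is absolutely continuous with $p_s=u$, and $\dot x=Bx$ with $x_0=X_0\xi$, then*

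$$
2u^\top x_s-|\xi|^2-2\int_0^s|x|^2\ \le\ u^\top G_su\ \le\ |X_0^\top p_0|^2+\frac12\int_0^s|\dot p+B^\top p|^2. \tag{9}
$$

*Both are equalities for the* optimal pair, *defined by $\dot p=-B^\top p+2x$, $x=Gp$ and $\xi=X_0^\top p_0$. For this pair, $u^\top G_su=|\xi|^2+2\int|x|^2$. If $\gamma\ge\nu$ is admissible, then*

$$
\operatorname{tail}(G_s)\le9e^{2\gamma s}\|X_0\|_F^2. \tag{10}
$$

**Lemma 4 (two-sided bounds).** *Let $\lambda\in(0,1]$ and $\ell=\log(e/\lambda)$. Suppose $\|E_{s-h}\|\le\beta e^{\lambda h/4}$ for $0\le h\le s$, where $\beta\le\lambda$.*

*(i) If $\nu\le\lambda$, then $G_s\preceq A+(2\lambda+\|X_0\|^2+C\ell\beta)I$.*

*(ii) Let $\lambda/2$ be admissible and $P=P_{\lambda/2}$. Suppose a linear map $Q$ satisfies $PX_0Qv=v$ and $|P^\perp X_0Qv|\le|v|$ for all $v\in\operatorname{range}P$. Then*

$$
G_s\succeq A_\lambda-C\big(\ell^2\beta+\lambda^{-1}e^{-\lambda s/2}+\|Q\|^2e^{-\lambda s}\big)I .
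$$

We will also use

$$
\int_0^\infty e^{3\lambda h/4}\sup_{\lambda\le a\le4}ae^{-ah}\,dh\le C\ell. \tag{11}
$$

Indeed, the integrand is at most $\min\{4,4/h\}$, and it is at most $\lambda e^{-\lambda h/4}$ once $h\ge4/\lambda$.

## B Proof of Theorem 1

Set $\sigma=\kappa^{-2}$, $D=md\kappa/(\epsilon\zeta)$, $\eta=\eta'=\epsilon\sigma$ and $P=P_{\sigma/2}$. Then $\hat Z=AP$ and $\|\hat Z-Z\|\le2\nu$, so $\|\hat Z-Z\|_\diamond\le6\nu$. We use the envelope

$$
w(s)=10\big(\min\{1,e^{-(\sigma s-10L)/8}\}+\nu+\mu^{7/4}\big).
$$

The thresholds $\gamma_0=10^{-4}\sigma$, $\sigma/4$ and $3\sigma/4$ all give the projector $P$. They are admissible, with $\theta\le C\epsilon$, for any perturbation of norm at most $C\eta$.

**The random event.** Let $t_0=\lceil12\log D/(\alpha\sigma)\rceil$ and $s_0=\alpha t_0\le L/\sigma$. Let $\Phi=\mathbf T^{t_0-1}\cdots\mathbf T^0$, and let $\tilde\Phi$ be the same product with each $M_i^t$ replaced by $\mathcal A_i^*(y_i)$. Let $V$ contain the top $k$ right singular vectors of $\tilde\Phi$. It does not depend on $\mathbf U^0$. With probability at least $1-\zeta$,

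$$
\|\mathbf U^0\|_F\le\mu D,\qquad \sigma_k(V^\top\mathbf U^0)\ge\mu D^{-3}. \tag{12}
$$

The first bound is Markov's inequality. For the second, each row of a standard $k\times r$ Gaussian matrix lies within $a\sqrt{r-k+1}$ of the span of the others with probability at most $Ca$. The least singular value is at least $k^{-1/2}$ times the least such distance. Taking $a=c\zeta/k$ and using $r-k+1\ge r/k$ bounds it below by $c\zeta\sqrt r/k^2$.

From now on assume (12). Fix $T$ with $s:=\alpha T\le60L/\sigma$ and assume $(H_T)$. We prove $(H_{T+1})$. Lemma 1 applies, and (10) gives

$$
\operatorname{tail}(G_s)\le Ce^{2\gamma_0s}\mu^2D^2\le\mu^{7/4}. \tag{13}
$$

If $s\le10L/\sigma$, then $\|G_s-Z\|\le3$ and (3) give $\|G_s-Z\|_\diamond\le10\le w(s)$. So let $s>10L/\sigma$.

### B.1 Phase I: Alignment

**Step 1: Linearization.** By Lemma 1(iii), every product of consecutive matrices $\mathbf T^t$ with $t<t_0$ has norm at most $K=Ce^{Cs_0}\le D^{C\kappa^2}$. The hypothesis on $\mu$ then gives $\|\mathbf U^t\|_F\le\mu^{0.9}$ for $t\le t_0$, and $\|G_a\|\le\mu\le\eta$ for $a\le s_0$.

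The RIP on rank-one matrices gives $\|\mathcal A_i^*\mathcal A_i(YY^\top)\|\le2m\|Y\|_F^2$. Hence $\|M_i^t-\mathcal A_i^*(y_i)\|\le\mu$. Expanding $\tilde\Phi$ around $\Phi$ yields

$$
\|\Phi-\tilde\Phi\|\le K(e^{K\mu s_0}-1)\le1 .
$$

**Step 2: Slow and fast solutions.** Apply Lemma 2 on $[0,s_0]$ with the perturbation $E-G$.

If $P\Pi^{t_0}\Phi x=0$, then (8) at $\gamma=\sigma/4$ and Lemma 1(iii) give $|\Phi x|\le CD^3|x|$. Such $x$ form a subspace of codimension at most $k$, so $\sigma_{k+1}(\tilde\Phi)\le CD^3$. Therefore

$$
|\Phi y|\le CD^3|y|\quad\text{whenever }V^\top y=0. \tag{14}
$$

If $z_0=v\in\operatorname{range}P$, then (7) and (8) at $\gamma=3\sigma/4$ give

$$
|Pz_{s_0}|\ge D^9|v|/3,\qquad |P^\perp z_{s_0}|\le C\epsilon|Pz_{s_0}|. \tag{15}
$$

**Step 3: Using the initialization.** For such $v$, put $\xi=(V^\top\mathbf U^0)^\dagger V^\top\mathbf Ov$ and $y=\mathbf U^0\xi-\mathbf Ov$. By (12), $|\xi|\le D^3|v|/\mu$, $|y|\le2D^4|v|$ and $V^\top y=0$. Since $\Pi^0\mathbf Ov=v$,

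$$
\sqrt m\,X_{s_0}\xi=z_{s_0}+\Pi^{t_0}\Phi y .
$$

The last term has norm at most $CD^7|v|$ by (14). With (15), this gives

$$
|P^\perp X_{s_0}\xi|\le|PX_{s_0}\xi|,\qquad |PX_{s_0}\xi|\ge D^3|v|\ge\mu|\xi| .
$$

Thus $v\mapsto PX_{s_0}\xi$ is a bijection of $\operatorname{range}P$. It follows that $X_{s_0}$ satisfies the hypothesis of Lemma 4(ii) with $\|Q\|\le1/\mu$.

### B.2 Phase II: Refinement

Put $\lambda=\sigma/2$. By (6), $\|E_{s-h}\|\le\beta e^{\lambda h/4}$ with $\beta=C\epsilon\sigma w(s)\le\lambda$.

**Step 1: Lower bound.** Apply Lemma 4(ii) on $[s_0,s]$. Since $s-s_0\ge9L/\sigma$ and $\sigma\ell^2\le C$,

$$
G_s\succeq\hat Z-(C\epsilon w(s)+\mu^{7/4})I .
$$

**Step 2: Upper bound.** Fix a unit vector $u$. By Lemma 2, there is a solution of $\dot q_h=(A+E_{s-h}^\top)q_h$ with $P^\perp q_0=P^\perp u$, $Pq_s=0$ and $|q_h|\le3e^{\gamma_0h}$. Variation of constants gives

$$
|Pq_0|\le\int_0^se^{-\lambda h}\|E_{s-h}\|\,|q_h|\,dh\le C\beta/\sigma .
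$$

Let $v=u-q_0=Pu-Pq_0$, and use the test function $p_{s-h}=q_h+e^{-Ah}v$ in (9). It satisfies $\dot p+B^\top p=(2A+E^\top)e^{-Ah}v$. Since $v\in\operatorname{range}P$ and $|v|\le2$,

$$
\frac12\int|\dot p+B^\top p|^2\le v^\top Av+C\beta/\sigma\le u^\top\hat Zu+C\epsilon w(s).
$$

As in (13), $|X_0^\top p_0|^2\le\mu^{7/4}$.

**Step 3: Closing the induction.** Steps 1 and 2, with (3) and (13), give

$$
\|\bar G^T-\hat Z\|_\diamond\le C\epsilon w(s)+4\mu^{7/4}. \tag{16}
$$

Adding $6\nu$ leaves the right side below $w(s)$ for small $\epsilon$. This proves $(H_{T+1})$.

For $s\ge30L/\sigma$ we have $w(s)\le10\nu+20\mu^{7/4}$. Lemma 1(i) and (4) transfer (16) to each $U_i^TU_j^{T\top}$ at a cost of $C\eta w(s)$. Both bounds of the theorem follow. ∎

## C Proof of Theorem 2

Set

$$
S=\min\{L/(10\nu),\mu^{-1/10}\},\qquad \lambda(s)=\min\{1,8L/s\},\qquad \eta'=\eta\min\{1,\sqrt{r/d}\}.
$$

We use the envelope $w=10\lambda(\cdot)$ and the projector $P=P_\nu$, which has rank at most $k$. On $[0,S]$,

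$$
\lambda(s)\ge\mu^{1/10},\qquad \int_0^S\lambda(a)\,da\le CL^2,\qquad \lambda(s-h)\le2\lambda(s)e^{\lambda(s)h/4}. \tag{17}
$$

The last bound is clear if $s\le8L$ or $h\le s/2$. Otherwise $e^{\lambda(s)h/4}\ge e^L\ge1/\lambda(s)$.

We use the standard fact that the extreme singular values of an $n\times n'$ standard Gaussian matrix, $n\ge n'$, lie in $\sqrt n\pm(\sqrt{n'}+a)$ with probability at least $1-2e^{-a^2/2}$. With probability at least $1-\zeta/2$, it gives

$$
\begin{gathered}
\|\mathbf U^0\|\le C\mu\sqrt m\,(1+\sqrt{md/r}),\qquad \|\bar U^0\|\le C\mu(1+\sqrt{d/r}),\\
\tfrac34\mu|v|\le|\bar U^{0\top}v|\le\tfrac54\mu|v|\quad\text{for }v\in\operatorname{range}P .
\end{gathered}\tag{18}
$$

Under (18) and $(H_T)$, with $\alpha T\le S$, Lemma 1 applies and gives

$$
\|X_0\|_F\le\mu^{0.9},\qquad \|X_0-\bar U^0\|\le C\eta\mu,\qquad \int\|E\|\le C\eta L^2. \tag{19}
$$

In particular, every threshold is admissible.

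Extend $E$ by zero to $[0,S]$. For $v\in\mathbb R^d$, let $z$ solve $\dot z=Bz$ with $P^\perp z_0=P^\perp v$ and $Pz_S=0$. By (8), $|z_a|\le3e^{\nu a}|v|$. Define $\Lambda[E]v=v-z_0\in\operatorname{range}P$, and note that $\Lambda[0]=P$. For two perturbations, $z-z'$ has zero boundary data and forcing $(E-E')z'$. So (8) gives

$$
\|\Lambda[E]-\Lambda[E']\|\le9\int\|E-E'\|. \tag{20}
$$

Write $\Lambda=\Lambda[E]$ and $\Gamma=\Lambda X_0X_0^\top\Lambda^\top$. These depend on $T$ and $\mathbf U^0$. Let $\mathcal S_T$ be the set of initializations that satisfy (18), $(H_T)$ and

$$
\tfrac14\mu^2P\preceq\Gamma\preceq4\mu^2P. \tag{21}
$$

We show that, with high probability, $\mathbf U^0\in\mathcal S_T$ for all $T\le S/\alpha$.

### C.1 Step 1: Membership in $\mathcal S_T$ implies $(H_{T+1})$

Let $G^\Gamma$ be the Gram matrix of the solution of (5) with the same $E$, started from $\Gamma^{1/2}$. It depends only on the initial Gram matrix, so we may equally start from $\Lambda X_0$.

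Compare the left side of (9) for the initial factors $X_0$ and $\Lambda X_0$, with the same $\xi$ and a unit vector $u$. The two trajectories differ by a solution bounded by $3e^{\nu S}\|X_0\||\xi|\le3\mu^{0.8}|\xi|$. For either problem, the optimal pair has $|\xi|^2+2\int|x|^2\le3$. Using each optimizer in the other problem, and applying (10) at $\gamma=\nu$, gives for $s\le\alpha T$

$$
\|G_s-G_s^\Gamma\|\le C\mu^{0.8}(1+\sqrt S)\le\mu^{1/2},\qquad \operatorname{tail}(G_s)\le\mu. \tag{22}
$$

We claim that

$$
\|G_s^\Gamma-Z\|\le3\lambda(s),\qquad \|G_s^{\Gamma/2}-Z\|\le3\lambda(s). \tag{23}
$$

For $s\le8L$, this follows from the norm bound in Lemma 3. For $s>8L$, put $\lambda=\lambda(s)$. Then $\lambda s=8L$, $\nu\le\lambda/80$ and $\ell\le L$. By (6) and (17), Lemma 4 applies with $\beta=C\eta\lambda$. Since $P_{\lambda/2}\preceq P$, we may take $Q$ to be the pseudoinverse of the initial factor, and $\|Q\|\le3/\mu$.

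The error terms in Lemma 4, other than the explicit $2\lambda$, are at most $C(\eta L^2\lambda+\mu^2)\le\lambda/2$. Together with $\|A-Z\|\le\nu$ and $\|A-A_\lambda\|\le\lambda$, this proves (23).

Now (3), (22) and (23) give $\|\bar G^T-Z\|_\diamond\le10\lambda(\alpha T)$, which establishes $(H_{T+1})$.

### C.2 Step 2: Sensitivity of the Riccati equation

Take two members of $\mathcal S_T$, with data $(E,\Gamma)$ and $(E',\Gamma')$. Put $\omega=\sup_a\|E_a-E'_a\|/\lambda(a)$. We show that, for $0<s\le\alpha T$,

$$
\|G_s^\Gamma-G_s'^{\,\Gamma'}\|\le C\lambda(s)\big(L^3\omega+\mu^{-2}\|\Gamma-\Gamma'\|\big). \tag{24}
$$

Fix $s$ and a unit vector $u$, and write $\lambda=\lambda(s)$. Let $(p,x)$ be the optimal pair for $G^\Gamma$, with $\xi=\Gamma^{1/2}p_0$. Using $p$ as a test function for $G^{\Gamma/2}$ gives

$$
u^\top G_s^{\Gamma/2}u\le u^\top G_s^\Gamma u-|\xi|^2/2 .
$$

Hence $|\xi|^2\le12\lambda$ by (23). With (21), we get

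$$
|x_0|\le C\mu\sqrt\lambda,\qquad |Pp_0|\le C\sqrt\lambda/\mu. \tag{25}
$$

Define $\gamma$ by $e^{\gamma s}=\sqrt\lambda/\mu$. Then $\nu<L/(2s)\le\gamma\le L/s$, so $P_\gamma\preceq P$. If $s>8L$, put $x^\circ_{s-h}=e^{-Ah}A_\lambda u$, and note that $\gamma\le\lambda/8$. Otherwise put $x^\circ=0$.

The difference $z=x-x^\circ$ solves $\dot z=Bz+Ex^\circ$. It has $P_\gamma^\perp z_0=P_\gamma^\perp x_0$, and $|z_s|\le C\lambda$ by (23). Thus (8), (11) and (25) give

$$
|x_{s-h}|\le|x^\circ_{s-h}|+C\lambda e^{-\gamma h}.
$$

In particular, $\int_0^s|x|\le C\ell+C\lambda s\le CL$. Applying (8) to $p$ in reversed time, with forcing $-2x$, gives

$$
|p_{s-h}|\le3e^{\gamma h}\Big(e^{-\gamma s}|Pp_0|+1+2\int|x|\Big)\le CLe^{\gamma h}.
$$

The optimal pair $(p',x')$ for $G'^{\,\Gamma'}$ obeys the same bounds. Differentiating $x^\top p'-p^\top x'$ yields

$$
u^\top(G_s^\Gamma-G_s'^{\,\Gamma'})u=p_0^\top(\Gamma-\Gamma')p'_0+\int_0^s\big[p'^\top(E-E')x+p^\top(E-E')x'\big].
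$$

The first term is at most $C\lambda\mu^{-2}\|\Gamma-\Gamma'\|$ in absolute value, by (25). By (11) and (17), the integral is bounded by

$$
CL\omega\int_0^s\lambda(s-h)\big(\lambda+e^{\gamma h}|x^\circ_{s-h}|\big)\,dh\le CL^3\omega\lambda .
$$

This proves (24).

### C.3 Step 3: The matrix $\Gamma$ nearly determines the perturbation

Suppose also that $\|\Gamma-\Gamma'\|\le\mu^3$. The RIP gives $\|(\mathcal H-I)\Delta\|\le\eta\|\Delta\|_\diamond$; see (28). Combining this with (6), (3), (22) and (24),

$$
\|E_s-E'_s\|\le\eta\|G_s-G'_s\|_\diamond+C\eta'\lambda(s)\le C\big(\eta L^3\omega+\mu^{0.4}+\eta'\big)\lambda(s).
$$

Since $C\eta L^3\le1/2$ and $\mu^{0.4}\le\alpha\le\eta'$, we obtain $\omega\le C\eta'$. By (17) and (20),

$$
\|\Lambda[E]-\Lambda[E']\|\le C\eta'L^2. \tag{26}
$$

### C.4 Step 4: From deterministic to random initialization

Partition the matrices satisfying (21) into at most $(C/\mu)^{k^2}$ cells of diameter at most $\mu^3$. For each $T\le S/\alpha$ and each cell, select one member of $\mathcal S_T$ whose $\Gamma$ lies in that cell, if there is one. This selection depends on the data and the network, but not on the realized initialization.

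It produces at most $e^{Ck^2L}$ matrices $\Lambda'$. For each of them, $\Lambda'-P$ has rank at most $k$ and norm at most $C\eta L^2$. Apply the Gaussian singular value bound with $a=Ck\sqrt L$ and take a union bound. Except with probability $\mu\le\zeta/2$, all the $\Lambda'$ satisfy

$$
\|(\Lambda'-P)\bar U^0\|\le C\eta L^2\mu\big(1+k\sqrt{L/r}\big)\le\mu/8. \tag{27}
$$

Assume (18) and (27). At $T=0$ we have $\Lambda=P$ and $X_0=\bar U^0$, so $\mathbf U^0\in\mathcal S_0$.

Let $\mathbf U^0\in\mathcal S_T$ with $\alpha(T+1)\le S$, and let $\Lambda'$ belong to the member selected for its cell. Step 1 gives $(H_{T+1})$. So Lemma 1 provides $E^+$, $X_0^+$ and $\Lambda^+=\Lambda[E^+]$ for the horizon $T+1$.

Both $E$ and $E^+$ satisfy (6) with the same matrices $\bar G^t$. Therefore $\int\|E^+-E\|\le C\eta'L^2+C\alpha$. By (20) and (26), $\|\Lambda^+-\Lambda'\|\le C\eta'L^2$. Now (18), (19) and (27) give

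$$
\|\Lambda^+X_0^+-P\bar U^0\|\le C\eta\mu+C\eta'L^2\mu(1+\sqrt{d/r})+\mu/8\le\mu/4 .
$$

With the last line of (18), this proves (21) at the horizon $T+1$. Hence $\mathbf U^0\in\mathcal S_{T+1}$.

By induction and Step 1, $\|\bar G^t-Z\|_\diamond\le10\lambda(\alpha t)$ whenever $\alpha t\le S$. Lemma 1(i) and (4) transfer this bound to each $U_i^tU_j^{t\top}$. ∎

## D Proof of Corollary 1

Assumption 2 holds with probability at least $1-e^{-d}$ when $N\ge Cdk/\delta^2$ [6, Section 2.1]. This accounts for both sample size conditions.

**Bounding $\nu$.** Let $R=Z^\star-Z$. If $R\ne0$, write $\Omega_n=g_nR/\|R\|_F+\Omega_n^\perp$, where $g_n$ is standard normal and independent of $\Omega_n^\perp$. For any index set $\mathcal I$,

$$
\sum_{n\in\mathcal I}(e_n+\langle\Omega_n,R\rangle)\Omega_n=\sum_{n\in\mathcal I}e_n\Omega_n+|g_{\mathcal I}|^2R+\|R\|_F\sum_{n\in\mathcal I}g_n\Omega_n^\perp .
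$$

If $R=0$, only the first term is present. The two sums on the right are $|e_{\mathcal I}|$ times a copy of $\Omega_1$ and $|g_{\mathcal I}|$ times a copy of $\Omega_1^\perp$. Each copy has norm at most $C\sqrt d$, except with probability $e^{-3d}$.

Apply this to the $m$ local index sets and to their union. Using $|e|\le2\varsigma\sqrt N$ and $|g|\le2\sqrt N$, we get, with probability at least $1-Ce^{-d}$,

$$
\nu\le4\|R\|+C(\varsigma+\|R\|_F)\sqrt{d/N}.
$$

**(a)** Let $Z$ keep the eigenvalues of $Z^\star$ that exceed $\nu_0$. Then $\operatorname{rank}Z\le k$, $\|R\|\le\nu_0$ and $\|R\|_F^2\le\mathcal R\le k\nu_0^2\le2\mathcal R$. Since $N\ge dk$, we have $\nu\le C\nu_0$.

The stated $t$ is therefore in the range of Theorem 2, which gives $\|U_i^tU_i^{t\top}-Z\|_\diamond\le C\nu_0$. The triangle inequality gives both claims.

**(b)** Here $R=0$, so $\nu\le C\nu_0$. Let $P_Z$ and $P$ project onto the ranges of $Z$ and $\hat Z$. Then

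$$
\hat Z-Z-\mathcal P\Xi=P_Z^\perp\Xi P_Z^\perp-P^\perp\Xi P^\perp-P^\perp ZP^\perp .
$$

We have $\|ZP^\perp\|=\|(A-\Xi)P^\perp\|\le2\nu$. This implies $\|P-P_Z\|\le2\kappa^2\nu$ and $\|P^\perp ZP^\perp\|\le4\kappa^2\nu^2$.

The displayed matrix thus has norm at most $C\kappa^2\nu^2\le C\epsilon\nu_0$, and its rank is at most $4k$. Combine this with the first bound of Theorem 1 and $q\ge dk/2$.

Finally, $\Xi$ equals $|e|/N$ times an independent copy of $\Omega_1$, so $\mathbb E\|\mathcal P\Xi\|_F^2=\varsigma^2q/N$. This is the trace of the inverse Fisher information on the tangent space. ∎

## E Proofs of the Intermediate Results

### E.1 Proof of Lemma 1

**Consequences of the RIP.** Split a symmetric $\Delta$ into spectral blocks $\Delta_1,\Delta_2,\dots$ of $k$ eigenvalues each, in order of decreasing modulus. Since $\|\Delta_{j+1}\|_F\le\|\Delta_j\|_*/\sqrt k$,

$$
\Sigma(\Delta):=\sum_j\|\Delta_j\|_F\le\min\big\{\sqrt k\|\Delta\|_\diamond,\ \|\Delta\|_F+\|\Delta\|_*/\sqrt k\big\}.
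$$

The RIP and polarization then give

$$
\|(\mathcal H-I)\Delta\|\le\delta\,\Sigma(\Delta),\qquad 
\sum_i|\mathcal A_i(\Delta)|^2\le2m\,\Sigma(\Delta)^2,\qquad 
\|\mathcal A_i^*(v)\|\le\sqrt{2m}\,|v|. \tag{28}
$$

Also, $1+\tau\ge(1-\rho)^{-1}$ gives $\alpha\le\eta'(1-\rho)$. Hence $\rho e^{C\alpha}\le1$ for the constants $C$ below.

**(i)** Put $\chi_t=\|(I-\mathbf J)\mathbf U^t\|_F$ and $w_t=w(\alpha t)$. Suppose $t<T$ and $\chi_t\le\min\{1,w_t\}$. The half iterates have mean $\bar U^t$ and disagreement at most $\chi_t$. By (4), the matrices $F_i=U_i^{t+1/2}U_i^{t+1/2\,\top}-\bar G^t$ satisfy $\sum_i\Sigma(F_i)^2\le C\chi_t^2$. So $\sum_i|\mathcal A_i(F_i)|^2\le Cm\chi_t^2$.

Since $M_i^t=\mathcal A_i^*\mathcal A_i(Z-\bar G^t-F_i)+\Xi_i$, (28) yields

$$
\psi_t:=\Big(\sum_i\|M_i^t\|^2\Big)^{1/2}\le Cm(\sqrt k\,w_t+\chi_t+\nu)\le Cm\sqrt k\,w_t. \tag{29}
$$

Testing against $uu^\top$ and using Cauchy–Schwarz gives $\|\frac1m\sum_i\mathcal A_i^*\mathcal A_i(F_i)\|\le C\chi_t$. Thus the mean $\bar M^t$ of the $M_i^t$ satisfies

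$$
\|\bar M^t-(A-\bar G^t)-(\mathcal H-I)(Z-\bar G^t)\|\le C\chi_t. \tag{30}
$$

Now let $t\le T$, and suppose $\chi_n\le\min\{1,w_n\}$ for all $n<t$. Unrolling the iteration gives

$$
\chi_t\le\min\{1,b\rho^{2t}\}\,\eta'+C\alpha\sqrt k\sum_{n<t}b\rho^{2(t-n)-1}\psi_n .
$$

We have $\min\{1,b\rho^{2t}\}\le Ce^{-\alpha t}\le Cw_t$. For $t\le\tau$ this uses $\alpha\tau\le1$, and for $t>\tau$ it uses $b\rho^t\le\tau/t$. By (29) and $w_n\le e^{\alpha(t-n)}w_t$, the second term is at most $C\alpha mk\tau w_t$. Hence $\chi_t\le C\eta'w_t\le\min\{1,w_t\}$, which closes the induction.

**(ii)** Start from $\Pi^T=\mathbf O^\top$, and define backward in time

$$
K^t=\Pi^{t+1}\mathbf W_{2t+1}\mathbf M^t\mathbf O,\qquad 
\Pi^t=(I+\alpha K^t)^{-1}\Pi^{t+1}\mathbf T^t,\qquad \Theta^t=\Pi^t-\mathbf O^\top .
$$

Since $\Pi^{t+1}\mathbf T^t\mathbf O=I+\alpha K^t$, we have $\Pi^t\mathbf O=I$ and

$$
\Theta^t=(I+\alpha K^t)^{-1}\big[\Theta^{t+1}\mathbf W_{2t+1}\mathbf W_{2t}+\alpha\Pi^{t+1}\mathbf W_{2t+1}\mathbf M^t(\mathbf W_{2t}-\mathbf J)\big].
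$$

Suppose $\|\Theta^n\|\le(mk)^{-1/2}$ for $n>t$. Note that $\|\mathbf M^n\mathbf O\|\le\psi_n/\sqrt m$. For $t\le n<T$, (29) and (30) give $\|K^n\|\le C$, so the inverses exist. They also give $\|\Pi^{n+1}\mathbf W_{2n+1}\mathbf M^n\|\le C\sqrt{mk}$. Unrolling,

$$
\|\Theta^t\|\le C\alpha\sqrt{mk}\sum_{j\ge0}e^{C\alpha j}b\rho^{2j+1}\le C\alpha\tau\sqrt{mk}\le\frac{C\eta'}{\sqrt{mk}} .
$$

This closes the backward induction. It also gives $\|K^t-\bar M^t\|\le C\eta'w_t$, and hence $\|K^t\|\le Cw_t$.

For $s=\alpha t+h$ with $0\le h\le\alpha$, put

$$
X_s=(I+hK^t)\Pi^t\mathbf U^t/\sqrt m,\qquad E_s=K^t(I+hK^t)^{-1}-A+G_s .
$$

The identity $\Pi^{t+1}\mathbf T^t=(I+\alpha K^t)\Pi^t$ makes $X$ continuous, and (5) holds by construction.

We have $\|X_{\alpha t}-\bar U^t\|_F\le\chi_t$ and $\|hK^t\|\le C\alpha w_t$. With (4), this gives $\|G_s-\bar G^t\|_\diamond\le C\eta'w_t$. Also $\|K^t(I+hK^t)^{-1}-K^t\|\le C\alpha w_t$. Now (6) follows from (28), (30) and $w_t\le e\,w(s)$.

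**(iii)** The same interpolation applies to $\Pi^tx^t$. Unrolling as in (i), with $\|\mathbf M^n\|\le\psi_n$, gives

$$
|(I-\mathbf J)x^t|\le|x^{t_1}|+C\eta'\max_{t_1\le n<t}|x^n| .
$$

Moreover, $|x^t|\le|\Pi^tx^t|+2|(I-\mathbf J)x^t|$. Take maxima and absorb the term containing $\eta'$. ∎

### E.2 Proof of Lemma 2

Apply variation of constants for $A$, with forcing $Ez+f$, backward from $s$ on the range of $P$ and forward from $0$ on its complement. After weighting by $e^{-\gamma a}$, both kernels have norm at most $e^{-g|a-a'|}$, where $g=\operatorname{dist}(\gamma,\operatorname{spec}A)$. This gives (7), and adding the two inequalities gives (8).

For $f=0$, (8) shows that $z_0\mapsto(P^\perp z_0,Pz_s)$ is injective, hence bijective. Only the norm of $E$ was used, so the adjoint statement follows as well. ∎

### E.3 Proof of Lemma 3

By (5), $\dot G=BG+GB^\top-2G^2$. The upper right derivative of $\|G\|$ is at most $2\|G\|(3-\|G\|)$, so $\|G\|\le3$. For any $p$,

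$$
\frac d{da}(p^\top Gp)=2(\dot p+B^\top p)^\top Gp-2|Gp|^2\le\frac12|\dot p+B^\top p|^2 .
$$

This gives the upper bound in (9).

If $\dot p=-B^\top p+2Gp$ and $\dot x=Bx$, then

$$
\frac d{da}(p^\top Gp-2p^\top x)=2|Gp-x|^2-2|x|^2 .
$$

The initial value of this function is $|X_0^\top p_0-\xi|^2-|\xi|^2$, which gives the lower bound. For this $p$, the function $x=Gp$ solves $\dot x=Bx$ and makes both bounds equalities.

For (10), consider the solutions of $\dot p=-B^\top p$ with $P_\gamma p_0=0$. Their terminal values form a subspace of dimension at least $d-k$. On it, the linear map $p_s\mapsto p_0$ has norm at most $3e^{\gamma s}$, by (8). Sum the upper bound in (9) over an orthonormal basis of this subspace. The sum of the values $u^\top G_su$ is at least $\operatorname{tail}(G_s)$, and the sum of their bounds is at most $9e^{2\gamma s}\|X_0\|_F^2$. ∎

### E.4 Proof of Lemma 4

Fix a unit vector $u$.

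**(i)** Let $F=A+2\lambda I$, so that $\lambda I\preceq F\preceq4I$, and take $p_{s-h}=e^{-Fh}u$. Then

$$
|\dot p+B^\top p|=|(F+A+E^\top)p|\le2|Fp|+\|E\||p| .
$$

We have $2\int|Fp|^2\le u^\top Fu$. The cross term is at most $C\ell\beta$ by (11), and the remaining term is at most $\beta^2/\lambda\le\beta$. Now apply (9).

**(ii)** Put $\gamma=\lambda/2$, and consider the solutions of $\dot x=Bx$ with $x_0=X_0Qv$, $v\in\operatorname{range}P$. They satisfy $|P^\perp x_0|\le|Px_0|$. If $Px_s=0$, then (7) gives $\|x\|_\gamma\le3\theta\|x\|_\gamma$, so $v=0$. We can therefore choose $v$ with $Px_s=A_\lambda u$.

Let $x^\circ_{s-h}=e^{-Ah}A_\lambda u$ and $z=x-x^\circ$. Then $\dot z=Bz+f$ with $f=Ex^\circ$. Also $Pz_s=0$ and $|P^\perp z_0|\le|x_0^\circ|+\|Pz\|_\gamma$. So (7) gives $\|z\|_\gamma\le2|x_0^\circ|+6I_f$. By (11),

$$
|z_{s-h}|\le\phi\,e^{-\lambda h/2},\qquad \phi:=C(e^{-\lambda s/2}+\ell\beta)\le C .
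$$

With $\xi=Qv=QPx_0$, it follows that

$$
2u^\top x_s\ge2u^\top A_\lambda u-2\phi,\qquad 
2\int|x|^2\le u^\top A_\lambda u+C\ell\phi+\frac{2\phi^2}\lambda,\qquad 
|\xi|\le C\|Q\|e^{-\lambda s/2}.
$$

Insert these in the lower bound of (9), and use $\ell\le1/\lambda$ and $\beta\le\lambda$. ∎
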